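\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\usepackage[margin=1in]{geometry}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Test}{\mathrm{Test}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{example}{Example}

\newcommand{\UpperStatement}{Algorithm~\ref{alg:main} takes as input only $\Delta$ and a budget $B$, and makes at most $B$ flips. For every population, and every $\eps>0$ such that $B\ge 2^{12}\frac{\rho}{\eps^2\Delta^2}$, its output is within $\eps$ of $\rho$ with probability at least $2/3$. The median of $\lceil 18\ln\frac1\delta\rceil$ independent runs is within $\eps$ of $\rho$ with probability at least $1-\delta$.}

\newcommand{\LowerStatement}{Let $\rho\in[0,\frac12)$, $\eps\in(0,1-2\rho]$, $\Delta\in(0,\frac12]$ and $\delta\in(0,\frac12)$. Suppose every coin has bias $\frac12+\Delta$ or $\frac12-\Delta$, and the fraction of positive coins is either $\rho$ or $\rho+\eps$. If a fully-adaptive algorithm names the right fraction with probability at least $1-\delta$ in both scenarios, then in each scenario its expected number of flips is at least
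\[ \frac{\rho}{16\eps^2\Delta^2}\,(1-2\delta)\ln\frac{1-\delta}{\delta}. \]
For $\delta\le\frac13$, this is at least $\frac{\rho}{96\eps^2\Delta^2}\ln\frac1\delta$.}

\title{One Test and One Potential: A Short Proof of the Optimal Bounds for Estimating Mixtures of Unknown Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a population of coins with unknown biases, a fraction $\rho$ have bias at least $\frac12+\Delta$ and the others have bias at most $\frac12-\Delta$. Lee and Valiant showed that $\Theta(\frac{\rho}{\eps^2\Delta^2}\log\frac1\delta)$ adaptively chosen flips are necessary and sufficient to estimate $\rho$ to within $\eps$ with probability $1-\delta$. We give short, elementary proofs of both directions, with explicit constants. The algorithm is built from a single gambler's-ruin test; like the original, it obeys a hard budget and is told neither $\rho$ nor $\eps$. The lower bound comes from a potential that dominates the log-likelihood ratio and gains $O(\eps^2\Delta^2/\rho)$ in expectation from any flip. It applies directly to fully-adaptive algorithms, with no reduction to single-coin algorithms and no analysis of stopping rules.
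\end{abstract}

\section{Introduction}

We revisit an adaptive estimation problem that Lee and Valiant~\cite{LV} introduced and solved, and give a simpler proof of their matching upper and lower bounds.

Fix a known parameter $\Delta\in(0,\frac12]$. A coin is \emph{positive} if its bias, meaning its probability of heads, is at least $\frac12+\Delta$, and \emph{negative} if its bias is at most $\frac12-\Delta$. A \emph{population} is an arbitrary distribution over positive and negative coins, and $\rho$ denotes the probability of drawing a positive one. An algorithm has an unlimited supply of coins drawn independently from an unknown population. It is \emph{fully adaptive}: at each step it may flip a fresh coin or any coin it has used before, depending on its own randomness and on all earlier outcomes. Its task is to estimate $\rho$, and its cost is the number of flips. The motivation in~\cite{LV} is crowdsourcing, where a coin is a data item and a flip is one worker's paid but unreliable judgment of it.

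Each direction has its own difficulty. The algorithm must correct for misclassified coins without knowing how often misclassification happens. The lower bound must account for algorithms that discard unpromising coins early and move between coins in light of everything they have seen.

\subsection{Our Approaches and Results}

The obvious algorithm shows what has to be improved.

\begin{example}\label{ex:naive}
If the types of the coins were visible, about $\rho/\eps^2$ coins would suffice for constant confidence. A majority vote over $O(\Delta^{-2}\log\frac1\eps)$ flips finds a coin's type except with probability $\eps/2$, so the total cost is $O(\frac{\rho}{\eps^2\Delta^2}\log\frac1\eps)$. To remove the logarithm, we must spend only $O(\Delta^{-2})$ flips on the average coin.
\end{example}

Theorems~\ref{thm:upper} and~\ref{thm:lower} below give the guarantees of Theorems 2 and 3 of~\cite{LV}, which together form that paper's main result. Besides the Markov, Hoeffding and data processing inequalities, the only results we quote are the classical gambler's-ruin formulas (Fact~\ref{fact:ruin}).

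\subsubsection{Algorithmic Construction}

Our only operation on a coin is to flip it until heads minus tails reaches one of two barriers. The difference between two such tests at a random scale, suitably weighted, is an exactly unbiased estimate of $\rho$. If the accepting barrier is $d$ units farther out than the rejecting one, this estimate has variance $O(\rho+4^{-d})$ and expected cost $O((1+\rho d)/\Delta^2)$. Thus \emph{every} $d$ between $\log\frac1\rho$ and $\frac1\rho$ is good. We take $d$ to be the number of coins we have to examine before we find a positive one.

\begin{theorem}\label{thm:upper}
\UpperStatement
\end{theorem}

The algorithm of~\cite[Sections 2--3]{LV} combines two different estimators. One is based on the ballot theorem. The other estimates a smooth function of the bias, and is applied to a smooth extension of the reciprocal of a survival probability. They are joined through a 2-approximation of $\rho$ and a case analysis comparing $\log\frac1\eps$ with $\frac1\rho$. Here there is one estimator, and its analysis is the sum of a geometric series.

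\subsubsection{Lower Bounds and Discussion}

We use the same hard instance as~\cite{LV}. An estimate with error at most $\eps/3$ separates the fractions $\rho$ and $\rho+\eps$, so it is enough to consider testing.

\begin{theorem}\label{thm:lower}
\LowerStatement
\end{theorem}

The proof in~\cite[Sections 4--5 and Appendix B]{LV} first bounds the KL divergence by a sum of squared Hellinger distances of simulated single-coin algorithms. It then converts these into stopping rules on Pascal's triangle that halt only at powers of two, and reveals the bias of any coin that gets deep enough. Finally it treats three regions of the triangle separately, two of them by a multiscale tail argument.

We need none of these steps. Let $a$ and $b$ be the likelihoods of one coin's history if it is positive and if it is negative. Up to a term of mean zero, the evidence this coin gives about the fraction is controlled by $(a-b)^2/(a+b)$. The inequality $\frac1x+\frac1y\ge\frac4{x+y}$ bounds the effect of one more flip on this quantity, \emph{whatever the history}. It therefore does not matter how the algorithm chooses its flips. The same calculation covers the whole range of the theorem, including $\eps\ge\rho$ and $\Delta=\frac12$, whereas the single-coin bound of~\cite[Proposition 20]{LV} takes $\rho$, $\eps$, $\Delta$ and $\eps/\rho$ to be sufficiently small.

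\subsection{Related Work}

The closest work is~\cite{LV}, and we keep several of its ideas. On the algorithmic side, these are abandoning negative-looking coins early, filtering to depth at least $\log\frac1\rho$ to reduce variance, and removing bias by a randomized telescoping sum. On the lower bound side, the factorization of a transcript's probability over coins and the cancellation of the first-order term both appear in the proof of their Lemma 18. Their Appendix B.1 also tracks a function of the likelihood ratio flip by flip, though that function controls only the central region of the triangle. Our contributions are a potential that works for all histories and all coins at once, and the observation that one family of tests can do the filtering, the debiasing and the tuning. We do not revisit their results on non-adaptive algorithms or on known bias distributions.

The tools we use are classical. The two-barrier test is Wald's sequential probability ratio test~\cite{Wald}. Gu, Li and Xu~\cite{GLX} use it with unequal barriers for noisy counting and threshold problems. Randomized telescoping is a general debiasing method, developed by McLeish~\cite{McLeish} and by Rhee and Glynn~\cite{RG}. The function $(a-b)^2/(a+b)$ defines the triangular discrimination, or Vincze--Le Cam divergence. Polyanskiy and Wu~\cite[Theorem 21 and its proof]{PW} use divergences of this family to bound the contraction of KL divergence by a binary-input channel, which is a non-sequential relative of our inequality~\eqref{eq:pointwise}. The final passage from divergence to expected sample size is standard for bandit problems; see Kaufmann, Capp\'e and Garivier~\cite{KCG}.

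More recent work treats neighboring problems: other functionals of an infinite-armed bandit~\cite{WBHJT}, a quantum version of the coin problem~\cite{GXL}, and the measurement of regressions between models, where telescoping estimators and stopped likelihood ratios also appear~\cite{Zhang}. We are not aware of an earlier simplification of the proofs in~\cite{LV}.

\section{The Single-Coin Estimator}

This section constructs an unbiased estimate of $\rho$ from one random coin. We begin with the test. Distances are measured in units of $h=\lceil\frac1{2\Delta}\rceil$, which satisfies $\frac1{2\Delta}\le h\le\frac1\Delta$.

\begin{algorithm}[H]
\caption{Two-barrier test, $\Test(k,d)$}\label{alg:test}
{\bf Given:} a coin, and integers $k\ge0$ and $d\ge1$
\begin{enumerate}
\setlength{\itemsep}{0em}
\item Set $S=0$. While $-kh<S<(k+d)h$, flip the coin, adding $1$ to $S$ for heads and $-1$ for tails.
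\item {\bf Return} $1$ (accept) if $S=(k+d)h$, and $0$ (reject) otherwise.
\end{enumerate}
\end{algorithm}

In particular, $\Test(0,d)$ rejects without flipping.

\begin{fact}[Gambler's ruin; {\cite[Chapter XIV]{Feller}}]\label{fact:ruin}
Consider a walk from $0$ with independent steps, equal to $+1$ with probability $p>\frac12$ and $-1$ otherwise. For an integer $m\ge1$, the probability that it ever visits $-m$ is $(\frac{1-p}{p})^m$, and the expected time until it first visits $m$ is $\frac{m}{2p-1}$.
\end{fact}

\begin{lemma}\label{lem:test}
$\Test(k,d)$ rejects any positive coin with probability at most $4^{-k}$, and accepts any negative coin with probability at most $4^{-k-d}$. On a fresh coin, its expected number of flips is at most $\frac{k+\rho d}{2\Delta^2}$.
\end{lemma}

\begin{proof}
The case $k=0$ is trivial. For a coin of bias $p\ge\frac12+\Delta$,
\[ \Bigl(\frac{1-p}{p}\Bigr)^h\le\Bigl(\frac{1-2\Delta}{1+2\Delta}\Bigr)^h\le e^{-4\Delta h}\le e^{-2}<\frac14
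\qquad\text{and}\qquad \frac{h}{2p-1}\le\frac1{2\Delta^2}. \]
By Fact~\ref{fact:ruin}, this coin is rejected with probability at most $4^{-k}$ and takes at most $\frac{k+d}{2\Delta^2}$ flips in expectation. Applying the same argument to $-S$, a negative coin is accepted with probability at most $4^{-k-d}$ and takes at most $\frac{k}{2\Delta^2}$ flips in expectation. Averaging over the coin gives the stated cost.
\end{proof}

As $k$ grows, the error decays like $4^{-k}$ while the cost grows only linearly. This leaves room to sample level $k$ with probability $2^{-k}$ and give it weight $2^k$.

\begin{algorithm}[H]
\caption{Unbiased estimate from one coin}\label{alg:single}
{\bf Given:} a fresh coin and an integer $d\ge1$
\begin{enumerate}
\setlength{\itemsep}{0em}
\item Draw $K\in\{1,2,\ldots\}$ with $\Pr[K=k]=2^{-k}$.
\item Run $\Test(K,d)$ and then $\Test(K-1,d)$ on the coin, obtaining $Z_K$ and $Z_{K-1}$.
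\item {\bf Return} $X=2^K(Z_K-Z_{K-1})$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:single}
The output of Algorithm~\ref{alg:single} satisfies $\Exp[X]=\rho$ and $\Exp[X^2]\le5(\rho+4^{-d})$. The expected number of flips is at most $\frac{3+2\rho d}{2\Delta^2}$.
\end{lemma}

\begin{proof}
Let $I$ be the indicator that the coin is positive. For each fixed $k\ge0$, the output $Z_k$ of $\Test(k,d)$ satisfies $\Pr[Z_k\ne I]\le4^{-k}(\rho+4^{-d})$, by Lemma~\ref{lem:test}. If $Z_k\ne Z_{k-1}$ then one of them differs from $I$, so
\[ \Exp[X^2]=\sum_{k\ge1}2^k\,\Pr[Z_k\ne Z_{k-1}]\le\sum_{k\ge1}2^k\cdot5\cdot4^{-k}(\rho+4^{-d})=5(\rho+4^{-d}). \]
In particular $X$ is integrable, and since $Z_0=0$,
\[ \Exp[X]=\sum_{k\ge1}\bigl(\Exp[Z_k]-\Exp[Z_{k-1}]\bigr)=\lim_{k\to\infty}\Exp[Z_k]=\Exp[I]=\rho. \]
Given $K$, the two tests take at most $\frac{2K-1+2\rho d}{2\Delta^2}$ flips in expectation, and $\Exp[K]=2$.
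\end{proof}

\section{The Main Algorithm}

It remains to choose $d$ without knowing $\rho$, which we do by waiting for a positive coin.

\begin{algorithm}[H]
\caption{Estimation on a budget}\label{alg:main}
{\bf Given:} the parameter $\Delta$ and a budget $B$. Let $n=\lfloor\Delta^2B/32\rfloor$.
\begin{enumerate}
\setlength{\itemsep}{0em}
\item Run $\Test(1,n)$ on fresh coins until one is accepted or $n$ have been tested. Let $D$ be the number of coins tested. If none was accepted, {\bf return} $0$.
\item Run Algorithm~\ref{alg:single} with $d=D$ on $n$ fresh coins, and {\bf return} the average of the outputs.
\end{enumerate}
If at any point the next flip would exceed the budget, {\bf return} $0$.
\end{algorithm}

\noindent{\bf Theorem~\ref{thm:upper}.} {\itshape\UpperStatement}

\begin{proof}
If $n=0$, then $32>\Delta^2B\ge2^{12}\rho/\eps^2$, so $\eps>\sqrt\rho\ge\rho$ and the output $0$ is accurate. Otherwise $n\ge\Delta^2B/64\ge64\rho/\eps^2$. We analyze the algorithm with its budget cutoff removed, calling its output $\hat\rho$, and count overspending as a failure.

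For $1\le d\le n$, let $w_d$ be the probability that Step 1 reaches a $d$th coin, that this coin is positive, and that it is accepted. The event $D\ge d$ depends only on the earlier coins, so Lemma~\ref{lem:test} gives $\frac34\rho\,\Pr[D\ge d]\le w_d\le\rho$. Since $\sum_d w_d\le1$, summing over $d$ yields
\begin{equation}\label{eq:wait}
\rho\,\Exp[D]\le\tfrac43.
\end{equation}

\emph{Cost.} By Lemmas~\ref{lem:test} and~\ref{lem:single}, inequality~\eqref{eq:wait} and $D\le n$, the expected number of flips is at most
\[ \Exp[D]\cdot\frac{1+\rho n}{2\Delta^2}+n\cdot\frac{3+2\rho\,\Exp[D]}{2\Delta^2}\le\frac{n\,(1+\frac43+3+\frac83)}{2\Delta^2}=\frac{4n}{\Delta^2}\le\frac B8. \]
By Markov's inequality, the budget is exceeded with probability at most $\frac18$.

\emph{Accuracy.} Let $G$ be the event that Step 1 accepts no negative coin. It fails with probability at most $n4^{-n-1}\le\frac1{16}$. On $G$ there are two possibilities. If no coin is accepted, then $D=n$ and the squared error is $\rho^2$. If the $d$th coin is positive and accepted, then by Lemma~\ref{lem:single} the conditional mean squared error is at most $5(\rho+4^{-d})/n$. Using $\Pr[D=n]\le\Exp[D]/n$, inequality~\eqref{eq:wait} and the bounds on $w_d$,
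\[ \Exp\bigl[(\hat\rho-\rho)^2\,\mathbf 1_G\bigr]\le\rho^2\,\Pr[D=n]+\frac5n\sum_{d=1}^n w_d(\rho+4^{-d})\le\frac{4\rho}{3n}+\frac5n\Bigl(\rho+\frac\rho3\Bigr)=\frac{8\rho}{n}\le\frac{\eps^2}8. \]
Hence the probability that $G$ holds and $|\hat\rho-\rho|>\eps$ is at most $\frac18$.

The total failure probability is at most $\frac18+\frac1{16}+\frac18<\frac13$. The median of $m$ independent runs can be inaccurate only if at least half of them fail, and by Hoeffding's inequality this has probability at most $e^{-m/18}$.
\end{proof}

\section{Fully-Adaptive Lower Bounds}

We now show that no use of adaptivity improves on Algorithm~\ref{alg:main} by more than a constant factor.

\medskip\noindent{\bf Theorem~\ref{thm:lower}.} {\itshape\LowerStatement}\medskip

There is nothing to prove if $\rho=0$, so assume $\rho>0$. Let $r$ and $s$ be the fractions $\rho$ and $\rho+\eps$, in either order. All we use about them is that
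\[ |r-s|=\eps\qquad\text{and}\qquad r,s\in[\rho,1-\rho]. \]
A subscript on $\Pr$ or $\Exp$ indicates the fraction of positive coins, and $N$ is the number of flips the algorithm makes.

Write $p=\frac12+\Delta$ and $q=\frac12-\Delta$. A coin that has so far shown $u$ heads and $v$ tails is in \emph{state} $(a,b)=(p^uq^v,\,q^up^v)$. These are the probabilities of its sequence of outcomes for a positive and for a negative coin. A fresh coin is in state $(1,1)$, and a flip takes $(a,b)$ to $(pa,qb)$ on heads and to $(qa,pb)$ on tails. When the fraction is $r$, the coin's sequence has probability
\[ m_r(a,b)=ra+(1-r)b, \]
and we define $m_s$ in the same way.

\subsection{The Effect of a Single Flip}

For $a,b\ge0$, let
\[ F(a,b)=\frac{(a-b)^2}{a+b}=a+b-\frac{4ab}{a+b},\qquad\text{with }F(0,0)=0. \]

\begin{lemma}\label{lem:flip}
For all $a,b\ge0$, we have $F(pa,qb)+F(qa,pb)\le F(a,b)+16\Delta^2\min(a,b)$.
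\end{lemma}

\begin{proof}
If $ab=0$, both sides equal $a+b$. Otherwise $x=pa+qb$ and $y=qa+pb$ are positive and sum to $a+b$. Since $\frac1x+\frac1y\ge\frac4{x+y}$ and $4pq=1-4\Delta^2$, the left side is
\[ a+b-4pq\,ab\Bigl(\frac1x+\frac1y\Bigr)\le a+b-(1-4\Delta^2)\frac{4ab}{a+b}=F(a,b)+16\Delta^2\frac{ab}{a+b}. \]
Finally, $\frac{ab}{a+b}\le\min(a,b)$.
\end{proof}

\subsection{Upper Bounding the KL Divergence}

The \emph{transcript at time $t$} consists of the algorithm's random seed and the outcomes of its first $\min(N,t)$ flips.

\begin{proposition}\label{prop:kl}
For any fully-adaptive algorithm and any $t$, let $P_r^t$ and $P_s^t$ be the distributions of the transcript at time $t$ under the two fractions. Then
\[ D_{\mathrm{KL}}(P_r^t\,\|\,P_s^t)\le c\,\Exp_r[N],\qquad\text{where } c=\frac{16\eps^2\Delta^2}{\rho}. \]
\end{proposition}

\begin{proof}
The seed has the same distribution in both scenarios, so both sides are averages over the seed, and we may assume that the algorithm is deterministic. Define
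\[ \phi(a,b)=(r-s)(a-b)+\frac{\eps^2}{\rho}F(a,b). \]
This function has two properties. First, for $(a,b)\ne(0,0)$ we have $m_r-m_s=(r-s)(a-b)$ and $m_r,m_s\ge\rho(a+b)>0$, so
\begin{equation}\label{eq:pointwise}
m_r\ln\frac{m_r}{m_s}\le m_r\Bigl(\frac{m_r}{m_s}-1\Bigr)=(m_r-m_s)+\frac{(m_r-m_s)^2}{m_s}\le\phi(a,b).
\end{equation}
Second, $(pa-qb)+(qa-pb)=a-b$ and $\min(a,b)\le m_r(a,b)$, so Lemma~\ref{lem:flip} gives
\begin{equation}\label{eq:drift}
\phi(pa,qb)+\phi(qa,pb)\le\phi(a,b)+c\,m_r(a,b).
\end{equation}

Let $(a_j,b_j)$ be the state of coin $j$ at time $t$, and define the potential
\[ \Phi_t=\sum_j\frac{\phi(a_j,b_j)}{m_r(a_j,b_j)}. \]
Fresh coins contribute $0$, so the sum is finite and $\Phi_0=0$.

\emph{The potential dominates the log-likelihood ratio.} Imagine that every coin's infinite sequence of outcomes is drawn in advance. These sequences are independent. A transcript consistent with the algorithm occurs exactly when each coin's sequence begins with the outcomes recorded for it. Its probability is therefore $\prod_j m_r(a_j,b_j)$ under $r$ and $\prod_j m_s(a_j,b_j)$ under $s$. In particular, the state $(0,0)$ has probability zero. By~\eqref{eq:pointwise},
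\[ D_{\mathrm{KL}}(P_r^t\,\|\,P_s^t)=\Exp_r\Bigl[\sum_j\ln\frac{m_r(a_j,b_j)}{m_s(a_j,b_j)}\Bigr]\le\Exp_r[\Phi_t]. \]

\emph{Each flip adds at most $c$ in expectation.} Condition on the transcript so far, and suppose the algorithm next flips a coin in state $(a,b)$. Only this coin's term in the potential changes. By the product formula, under $r$ the flip is heads with probability $m_r(pa,qb)/m_r(a,b)$ and tails with probability $m_r(qa,pb)/m_r(a,b)$. The expected new value of the term is thus
\[ \frac{\phi(pa,qb)+\phi(qa,pb)}{m_r(a,b)}\le\frac{\phi(a,b)}{m_r(a,b)}+c, \]
by~\eqref{eq:drift}. (An impossible outcome contributes $\phi(0,0)=0$ to the numerator, as it should.) The potential does not change once the algorithm has halted. Summing over the steps gives $\Exp_r[\Phi_t]\le c\sum_{i=1}^t\Pr_r[N\ge i]\le c\,\Exp_r[N]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\kl(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. The data processing inequality states that $\kl(P(E),Q(E))\le D_{\mathrm{KL}}(P\|Q)$ for all distributions $P,Q$ and events $E$. Apply it to the event $E_t$ that the algorithm halts within $t$ flips and names $r$. With Proposition~\ref{prop:kl}, this gives
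\[ \kl\bigl(\Pr_r[E_t],\Pr_s[E_t]\bigr)\le c\,\Exp_r[N]. \]
As $t\to\infty$, $\Pr_r[E_t]$ tends to a limit of at least $1-\delta$, and $\Pr_s[E_t]$ to a limit of at most $\delta$. The function $\kl(x,y)$ is lower semicontinuous, and for $x\ge y$ it is nondecreasing in $x$ and nonincreasing in $y$. Hence
\[ c\,\Exp_r[N]\ge\kl(1-\delta,\delta)=(1-2\delta)\ln\frac{1-\delta}{\delta}. \]
Since $r$ was either of the two fractions, the bound holds in each scenario. For $\delta\le\frac13$ we have $1-2\delta\ge\frac13$ and $1-\delta\ge\sqrt\delta$, so the right side is at least $\frac16\ln\frac1\delta$.
\end{proof}

\end{document}
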